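# The Best Guaranteed Streaming Rate over Finite-Input Individual Channels with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the delivery of an infinite bit stream over a channel that has no model, assuming a finite input alphabet, an i.i.d. prior $Q$, common randomness and feedback. The dependence between input and output is measured by any chosen sequence of conditional probability assignments, with no restriction on memory or delay. Suppose that information about the input accumulates at lower rate $I>0$, and that at most $L$ bits per input symbol arrive late. A scheme with zero-rate feedback, which knows neither number, then sustains the rate $(\sqrt{I+L}-\sqrt L)^2$. For all $I,L>0$ with $I+L\le H(Q)$ this guarantee is the best possible: there is a causal channel with these parameters, and with Shannon capacity $I$, on which no streaming code sustains more. For finite output alphabets, a single noncomputable system sustains $(\sqrt{H(Q)}-\sqrt\kappa)^2$ on every pair of sequences whose input has letter frequencies $Q$. Here $\kappa$ is the upper conditional Kolmogorov complexity rate of the input given the output.

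## I. Introduction

Shayevitz and Feder [4] and Eswaran et al. [5] showed that feedback lets a system match its rate to an individual noise or state sequence. Lomnitz and Feder [1], [2] then discarded the channel model altogether. In their *individual channel* the rate is a function of the input and output sequences that occurred, and the empirical mutual information is attainable. That function ignores dependence across time, and it typically vanishes even for $y_k=x_{k-1}$. Time dependence and outer bounds are among the open problems listed in [1].

The closest work on these problems is [3]. For a rate fixed in advance, it shows that the maximal rate functions have asymptotically the form $\frac1n\log\frac{P(\mathbf x|\mathbf y)}{Q(\mathbf x)}$, where $P$ is any conditional distribution [3, Theorem 5]. It attains such a function adaptively when $P$ satisfies a causality condition [3, Theorem 8], and it leaves the general adaptive case open. The results on competition with block codes [6], [7] and finite state schemes [8], and the Lempel–Ziv capacity of [9], restrict the memory of the channel or of the reference system.

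In this paper we allow every $P$. We ask what rate a single system can *sustain*, that is, keep up at all large times while delivering the message bits in order.

A concrete question shows what is at stake. Fair bits enter an unknown medium. At every large time $t$, the output received so far suffices to compress the $t$ input bits to $t/2$ bits. Nothing else is promised. Shannon's formula $H(X)-H(X|Y)$ suggests half a bit per use. Can this rate be sustained?

It cannot be guaranteed, even if the medium is a known probabilistic channel. A positive rate can be guaranteed, however, and the largest such rate is exactly
$$\left(1-\sqrt{1/2}\right)^2\approx0.086 .$$
In general, the difference of two entropies is replaced by the squared difference of their square roots. We prove a finer formula which contains both expressions, give one scheme that attains it, and prove the matching converse.

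## II. Overview of the main results

This section is informal. Exact definitions follow in Section III.

Let $i(u,t)$ be the information that the first $t$ outputs carry about the first $u$ inputs. The *information rate* $I$ is the lower growth rate of $i(t,t)$. The *lateness* $L$ is the number of bits per symbol about the first $u$ inputs that may still arrive after time $u$. The best guarantee in terms of these two numbers is
$$F(I,L)=\left(\sqrt{I+L}-\sqrt L\right)^2. \tag{1}$$

When $L=0$ this is $I$. That case covers the empirical mutual information and stationary ergodic channels. For $L>0$ there is a loss, which is about $2\sqrt{IL}$ when $L$ is small. Late information cannot exceed the uncertainty that remains about the input, and this gives the formula of the introduction.

To see where (1) comes from, suppose the encoder introduces message bits at a steady rate $a$, and that by time $t$ the first $u$ inputs have been decoded. These inputs hold $au$ message bits, but the channel may have spent $(I+L)u$ bits on describing them. The difference is *waste*. Another $a(t-u)$ message bits are *in flight*. The channel can spend almost that many bits on hashes of them before any becomes decodable. Thus $It\le(I+L)u+a(t-u)$, and the rate $au/t$ is at least $a(I-a)/(I+L-a)$. The maximum of this expression over $0<a<I$ is (1).

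At the maximum, the number of bits in flight equals the waste. The decoder can measure the waste, although it knows neither $I$ nor $L$. Our scheme therefore follows one rule: **keep as many bits in flight as have been wasted so far.**

For the converse we construct a channel that alternates between describing old inputs and hashing the whole input. It switches at random times. Infinitely often, these times happen to be the worst ones for the code in use. A separate block code for each length achieves the rate $I$ on this channel, so the sustainable rate of a general channel can be strictly below its Shannon capacity in the sense of [10].

Several tools are borrowed. The decoding metric comes from [3], and the codebook is a tree code of the kind used in sequential decoding and anytime communication [13], [14]. Balancing two losses is the rent-or-buy principle of online algorithms [15]. The converse uses polynomial universal hashing (see [16] for universal hashing), and the known tendency of linear mixing to delay decoding [17]. Algorithmic information rates between sequences are studied in [11], and algorithmic mutual information has an operational meaning in secret key agreement [12]. We know of no earlier form of (1) as a coding theorem.

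## III. Definition of a streaming system with feedback

Logarithms are to base 2. The input alphabet $\mathcal X$ is finite, and the prior $Q$ is a positive distribution on it, extended to sequences as an i.i.d. law. We write $H=H(Q)$ and $c=\log(1/\min_xQ(x))$. A sequence $\mathbf x$ is *$Q$-typical* if its letter frequencies converge to $Q$.

### A. Systems

The message is $\mathbf w\in\{0,1\}^\infty$, and $S$ is the common randomness. The input $x_t$ is a function of $\mathbf w$, $S$ and the earlier feedback. After seeing $y^t$, the decoder uses $(y^t,S)$ to produce feedback and a finite string $\hat w(t)$. Let $D(t)$ be the length of the longest common prefix of $\hat w(t)$ and $\mathbf w$. The *sustained rate* of a run is $\liminf_tD(t)/t$.

As in [1], the system *has prior $Q$* if its input is i.i.d. $Q$ for every fixed $\mathbf w$ and $\mathbf y$. Such a system *attains* a function $d(x^t,y^t)$ with error probability $P_e$ if, for all $\mathbf w$, $n$, $x^n$ and fixed $y^n$,
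$$\Pr\Big\{\text{for all }t\le n,\ \hat w(t)\text{ is a prefix of }\mathbf w\text{ of length at least }d(x^t,y^t)\ \Big|\ X^n=x^n\Big\}\ge1-P_e. \tag{2}$$
The probability is over $S$ only. The rate guaranteed for a pair of infinite sequences is
$$R_d(\mathbf x,\mathbf y)=\liminf_{t\to\infty}\ d(x^t,y^t)/t.$$

In a *causal channel*, $y_t$ is a function of $x^t$ and of channel randomness that is independent of the message and of $S$. Fix this randomness. The event $X^n=x^n$ is then the event that the encoder produces $x^n$ when the output is fixed to the corresponding $y^n$. Hence, on a causal channel, a system with prior $Q$ has an i.i.d. input that is independent of the channel randomness. Averaging (2) and letting $n\to\infty$ also gives
$$\Pr\{D(t)\ge d(X^t,Y^t)\text{ for all }t\}\ge1-P_e. \tag{3}$$

### B. Information and lateness

An *assignment* $P$ specifies, for each $t$ and $y^t$, a positive probability distribution $P_t(\cdot|y^t)$ on $\mathcal X^t$. No causality is required, and the distributions for different $t$ need not be related. Using the marginals of $P_t$, define
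$$i(u,t)=\log\frac{P_t(x^u|y^t)}{Q(x^u)},\qquad 0\le u\le t,$$
with $i(0,t)=0$. Extending a prefix cannot increase its probability, so
$$i(v,t)\le i(u,t)+c(v-u),\qquad u\le v\le t. \tag{4}$$

The information rate of the pair $(\mathbf x,\mathbf y)$ is $I=\liminf_t i(t,t)/t$. Its lateness is the least $L\ge0$ for which
$$i(u,t)\le i(u,u)+Lu+o(t)\quad\text{uniformly in }0\le u\le t. \tag{5}$$
The set of such $L$ is closed. If it is empty we put $L=\infty$.

## IV. Statement of the main results

**Theorem 1 (Achievability).** *Let $\mathcal X$ be finite and $\mathcal Y$ arbitrary. For every prior $Q$, assignment $P$ and $P_e\in(0,1)$, there is a system with prior $Q$ that uses $O(\sqrt t\log t)$ feedback bits up to time $t$ and attains a function $d$ with error probability $P_e$, such that for every pair $(\mathbf x,\mathbf y)$:*

- *If $I>0$ and $L<\infty$, then $R_d(\mathbf x,\mathbf y)\ge F(I,L)$.*
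- *If $L=0$, then $d(x^t,y^t)\ge i(t,t)-o(t)$.*

**Theorem 2 (Converse).** *Let $I_0,L_0>0$ and $I_0+L_0\le H$. There are a causal channel with input alphabet $\mathcal X$ and $|\mathcal X|^2$ output letters, and an assignment $P^0$, with the following properties.*

1. *With a uniformly random message, every system has sustained rate at most $F(I_0,L_0)$ almost surely. The system may be designed for this channel, use any input distribution, and have full output feedback.*
2. *With an i.i.d. $Q$ input, almost surely $I=I_0$ and $L=L_0$ under $P^0$.*
3. *The Shannon capacity of the channel is $I_0$.*

By (3), Theorem 2 is also a statement about individual sequences. For every $d$ attainable with prior $Q$ and $P_e<1$, some pair with parameters $(I_0,L_0)$ under $P^0$ has $R_d\le F(I_0,L_0)$. This is the sense in which (1) is optimal. On a particular pair, a system tailored to it may do better.

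Let $K(x^t|y^t)$ be the conditional prefix Kolmogorov complexity [18], and put
$$\kappa(\mathbf x|\mathbf y)=\limsup_{t\to\infty}K(x^t|y^t)/t .$$
For $Q$-typical $\mathbf x$, coding by types gives $\kappa\le H$.

**Theorem 3 (No assignment chosen in advance).** *Let $\mathcal X$ and $\mathcal Y$ be finite. For every $Q$ and $P_e\in(0,1)$, one system with prior $Q$ and zero-rate feedback attains, with error probability $P_e$, a function $d$ satisfying*
$$R_d(\mathbf x,\mathbf y)\ge\left(\sqrt H-\sqrt{\kappa(\mathbf x|\mathbf y)}\right)^2 \tag{6}$$
*for every $Q$-typical $\mathbf x$ and every $\mathbf y$.*

*Conversely, let $Q$ be rational, $|\mathcal Y|\ge|\mathcal X|^2$ and $0<\kappa_0<H$. For every $d$ attainable with prior $Q$ and $P_e<1$, there is a pair with $\mathbf x$ $Q$-typical, $\kappa(\mathbf x|\mathbf y)=\kappa_0$ and $R_d(\mathbf x,\mathbf y)\le(\sqrt H-\sqrt{\kappa_0})^2$.*

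The decoder of Theorem 1 evaluates $P$ and searches exhaustively. The decoder of Theorem 3 evaluates $K$, so it is not computable.

## V. The proposed rate adaptive scheme

Frame $j=1,2,\ldots$ consists of the times $(j-1)^2<t\le j^2$. For each $j$ and each finite binary string $v$, the codebook contains a word $C_j(v)\in\mathcal X^{2j-1}$. All its letters are drawn independently from $Q$.

The system maintains four integer sequences:

- $a_j$, the number of message bits used in frame $j$;
- $k_j$, the number of frames decoded by the end of frame $j$;
- $D_j=a_{k_j}$, the length of the decoded string $v_j$;
- $G_j$, the waste.

Initially $a_0=a_1=k_0=D_0=G_0=0$ and $v_0$ is empty.

A *candidate* at the end of frame $j$ is a pair $(k,v)$ with $k\le j$ and $v\in\{0,1\}^{a_k}$. Its codeword is $\tilde x=C_1(v^{a_1})\cdots C_k(v^{a_k})$. Its *surplus* after $m\le k$ frames is
$$\sigma_j(m;v)=\log\frac{P_{j^2}(\tilde x^{m^2}|y^{j^2})}{Q(\tilde x^{m^2})}-a_m .$$
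With $\theta_j=\log(2j^4/P_e)$, frame $j$ proceeds as follows.

1. The encoder sends $C_j(w^{a_j})$.
2. The decoder *accepts* each candidate with $k\ge1$ that satisfies
$$\sigma_j(k;v)\ge\sigma_j(m;v)+\theta_j\qquad\text{for all }0\le m<k. \tag{7}$$
3. If some accepted candidate has $k>k_{j-1}$, one with the largest $k$ becomes $(k_j,v_j)$. Otherwise $(k_j,v_j)=(k_{j-1},v_{j-1})$. The decoder outputs $v_j$ until the next frame ends.
4. The decoder computes
$$G_j=\max\Big\{G_{j-1},\ \Big\lceil\max_{0\le m\le k_j}\sigma_j(m;v_j)\Big\rceil\Big\},\qquad a_{j+1}=D_j+G_j, \tag{8}$$
and feeds back $a_{j+1}$.

By induction, all four sequences are nonnegative and nondecreasing. Always $\sigma_j(m;v)\le cm^2-a_m$, and an accepted candidate has $\sigma_j(k;v)>0$. Therefore $D_j\le cj^2$ and $G_j\le cj^2+1$. Each frame thus needs $O(\log j)$ feedback bits, as claimed in Theorem 1.

## VI. Proof of achievability

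### A. Input distribution and error probability

Fix $\mathbf w$ and $\mathbf y$. Call a codebook word $C_j(v)$ *false* if $v$ is not a prefix of $\mathbf w$. Condition on all false words and on all words of the frames before $j$. Then $a_j$ is determined, and $C_j(w^{a_j})$ is still i.i.d. $Q$. Hence the input is i.i.d. $Q$ and independent of the false words.

Let the *ideal run* be the one in which the decoder examines only prefixes of $\mathbf w$. Its surpluses are
$$\sigma_j(m)=i(m^2,j^2)-a_m ,$$
so $k_j,D_j,G_j,a_{j+1}$ are deterministic functions of $(x^{j^2},y^{j^2})$. Define $d(x^t,y^t)$ to be $D_{\lfloor\sqrt t\rfloor}$ in the ideal run. The real run agrees with the ideal one until a candidate that is not a prefix of $\mathbf w$ is accepted.

Condition on $X^n=x^n$, use the ideal values of $a_1,a_2,\ldots$, and consider such a candidate $(k,v)$ at a frame $j\le\sqrt n$. Let $m<k$ be the largest index with $v^{a_m}=w^{a_m}$. The first $m$ frames of its codeword equal $x^{m^2}$. The remaining frames are false words, so they are i.i.d. $Q$. Consequently
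$$2^{\sigma_j(k;v)-\sigma_j(m;v)+a_k-a_m}=\frac{P_{j^2}(\tilde x_{m^2+1}^{k^2}\,|\,x^{m^2},y^{j^2})}{Q(\tilde x_{m^2+1}^{k^2})}$$
has mean one. By Markov's inequality, (7) holds with probability at most $2^{-(a_k-a_m)-\theta_j}$.

There are at most $2^{a_k-a_m}$ such strings for each $(m,k)$, and at most $j^2$ pairs $(m,k)$. The probability of leaving the ideal run is therefore at most $\sum_jj^22^{-\theta_j}<P_e$. This proves (2).

### B. Rate

We now analyze the ideal run on a fixed pair with $L<\infty$. Error terms are replaced by their running maxima, so an error term from any frame up to $j$ is $o(j^2)$.

**Lemma 1.** *For every $j$,*
$$i(j^2,j^2)\le D_j+2G_j+o(j^2). \tag{9}$$
*If $k_j\ge1$ and $p=k_j-1$, then*
$$D_j=D_p+G_p,\qquad G_j\le G_p+Lp^2+o(j^2). \tag{10}$$

*Proof.* Let $k$ maximize $\sigma_j(k)-k\theta_j$ over $0\le k\le j$. Either $k=0$ or $k$ satisfies (7). In both cases $k\le k_j$, so
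$$\sigma_j(j)\le\sigma_j(k)+j\theta_j\le G_j+o(j^2). \tag{11}$$
Since $a_j\le a_{j+1}=D_j+G_j$, this gives (9).

The first part of (10) is $D_j=a_{p+1}$ combined with (8). For the second part, take $j'\le j$ and $1\le m\le k_{j'}$, so that $m-1\le p$. Applying (4), (5) and (11) in turn,
$$\begin{aligned}\sigma_{j'}(m)&\le i\big((m-1)^2,j'^2\big)-a_{m-1}+2cj\\&\le\sigma_{m-1}(m-1)+L(m-1)^2+o(j^2)\\&\le G_p+Lp^2+o(j^2),\end{aligned}$$
where $\sigma_0(0)=0$. Up to rounding, $G_j$ is the largest of these surpluses and zero. ∎

If $L=0$, fix any $\lambda>0$. If $L>0$ and $I>0$, fix $\lambda=L/I$. In either case
$$Lp^2\le\lambda(D_p+2G_p)+o(j^2), \tag{12}$$
where the second case uses (9) at frame $p$. Put
$$\zeta=\lambda+\sqrt{\lambda^2+\lambda},\qquad\rho=1-\lambda/\zeta\in(0,1).$$
Since $\zeta^2=\lambda(1+2\zeta)$, we have $1+2\lambda-\zeta=\rho$. Also $\zeta-\lambda=\rho\zeta$.

Consider the excess waste $E_j=G_j-\zeta D_j$. It is zero when $k_j=0$. Otherwise (10) and (12) give
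$$E_j\le(1+2\lambda-\zeta)G_p-(\zeta-\lambda)D_p+o(j^2)=\rho E_p+o(j^2).$$
Thus $E_j^*=\max_{0\le m\le j}E_m$ satisfies $0\le E_j^*\le\rho E_j^*+o(j^2)$, and so $E^*_j=o(j^2)$. Substituting $G_j\le\zeta D_j+o(j^2)$ in (9) yields
$$i(j^2,j^2)\le(1+2\zeta)D_j+o(j^2),\qquad1+2\zeta=\left(\sqrt{1+\lambda}+\sqrt\lambda\right)^2. \tag{13}$$

For $L>0$ and $I>0$, this gives $R_d\ge I(\sqrt{1+\lambda}-\sqrt\lambda)^2=F(I,L)$.

For $L=0$, the constant $\zeta$ can be made arbitrarily small. Since $D_j\le cj^2$, (13) gives $D_j\ge i(j^2,j^2)-o(j^2)$. With $j=\lfloor\sqrt t\rfloor$, (4) and (5) give $i(t,t)\le i(j^2,j^2)+o(t)$. This proves the second claim of Theorem 1, and with it the first claim for $L=0$. ∎

## VII. Proof of the converse

### A. The channel

Put $B=I_0+L_0$ and $r=I_0/B\in(0,1)$. Time is divided into *epochs* $b=2,3,\ldots$. Epoch $b$ consists of $N$ *slots* of $s$ channel uses each, where
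$$\ell=2^b,\qquad g=2^{b^2},\qquad M=\lfloor\log b\rfloor,\qquad N=Mg,\qquad s=\left\lceil(\ell+\ell^{2/3})/B\right\rceil .$$
We will use the following relations as $b\to\infty$:

- $\ell\le Bs$, $\ \ell/s\to B$, and $M\log N=o(\ell)$.
- The earlier epochs have total length $o(g)$.
- The slot length $s$ is negligible compared with the length of epoch $b-1$.

The channel acts on each epoch separately, with independent random choices.

*Symbols.* Let $\mathbb F$ be the field with $2^\ell$ elements. Call a word $\xi\in\mathcal X^s$ *light* if $Q(\xi)\le2^{-\ell}$. Take the light words in lexicographic order, and assign each to the first element of $\mathbb F$ that has so far received the least probability. Every element then receives probability at most $2^{1-\ell}$ from light words. Map all other words to $0$. Let $z_n\in\mathbb F$ be the image of the input in slot $n$.

*Cuts.* Each grid point $g,2g,\ldots,Mg$ is declared a *cut* by an independent fair coin.

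*Outputs.* A slot $n<N$ is *active* if $\lfloor rn\rfloor>\lfloor r(n-1)\rfloor$. For an active slot, let $T$ be the last cut smaller than $n$, or $0$ if there is none.

- If $rn\le T$, the slot is *filling*, and $m_n=T$.
- If $rn>T$, the slot is *mixing*, and $m_n=n$.

After an active slot, the channel draws $\alpha_n$ uniformly from $\mathbb F$ and computes
$$\beta_n=\sum_{j=1}^{m_n}z_j\,\alpha_n^{\,j-1}. \tag{14}$$
It outputs $(\alpha_n,\beta_n)$ during slot $n+1$, which is possible because $|\mathcal X|^{2s}\ge2^{2\ell}$. All other outputs are a fixed letter.

### B. The information carried by the channel

**Lemma 2.** *There is an assignment $P^0$ under which, for an i.i.d. $Q$ input, almost surely $I\ge I_0$ and $L\le L_0$.*

*Proof.* Since $sH\ge\ell+\ell^{2/3}$, Hoeffding's inequality shows that a slot input fails to be light with probability $\exp(-\Omega(\ell^{1/3}))$.

An active slot $n$ is preceded in its epoch by $\lfloor rn\rfloor-1<m_n$ equations (14). The span of their coefficient vectors meets the first $m_n$ coordinates, $\mathbb F^{m_n}\times\{0\}$, in a proper subspace. The new vector $(1,\alpha_n,\ldots,\alpha_n^{m_n-1},0,\ldots)$ lies in this subspace only if $\alpha_n$ is a root of a fixed nonzero polynomial of degree less than $N$. This has probability at most $N2^{-\ell}$.

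Both probabilities are summable over all slots of all epochs. So almost surely, in every large epoch, all slot inputs are light and the equations are linearly independent.

Let $t$ lie in epoch $b\ge3$. For each of the at most $4^M$ choices of cuts in epochs $b-1$ and $b$, form the set $\mathcal B$ of sequences $x^t$ that meet two conditions in these two epochs: all completed slots are light, and all fully received equations hold. Let $P_t^0$ be the uniform mixture of $Q$ and of the laws $Q(\cdot|\mathcal B)$ for the nonempty sets $\mathcal B$. In the first epoch, and for outputs not of the prescribed form, put $P_t^0=Q$.

For large $b$, the set $\mathcal B$ of the true cuts contains the input. Choose one pivot symbol for each equation. The other symbols determine the pivots, so each equation contributes a factor of at most $2^{1-\ell}$ to $Q(\mathcal B)$, with the $\ell$ of its epoch. Equations arrive at rate $r/s$, and $r(\ell-1)/s\to I_0$. The time before epoch $b-1$ is $o(t)$. Therefore
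$$i(t,t)\ge-\log Q(\mathcal B)-\log(4^M+1)\ge I_0t-o(t). \tag{15}$$

Now let $u\le t$ be the end of a slot. The output depends on $X^u$ only through its field symbols, which take at most $2^{Bu}$ joint values. Fix the later inputs and the channel randomness. Then
$$\mathbb E\,2^{i(u,t)}=\sum_{x^u}P^0_t\big(x^u\,\big|\,y^t(x^u)\big)\le2^{Bu},$$
because the terms that share a value of $y^t$ sum to at most one. By Markov's inequality and the Borel–Cantelli lemma, almost surely $i(u,t)\le Bu+3\log t$ for all large $t$ and all such $u$. By (4), $i(u,t)\le Bu+o(t)$ for all $u\le t$. Together with (15), this gives $L\le B-I_0=L_0$. ∎

### C. The worst placement of the cuts

Fix any system, with a uniformly random message $\mathbf W$. We may assume full output feedback and include any private randomness in $S$. The objects defined next serve only the analysis and do not affect the channel.

In a given epoch, let $T_0<T_1<\cdots$ be the cuts. *Round $k$* consists of the slots $T_k<n\le T_{k+1}$. The last round ends at $N$. Define
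$$A_0=T_0+g,\qquad A_{k+1}=A_k+[rT_{k+1}-T_k]^++3g,\qquad q_k=\lceil(A_k+g)\ell\rceil . \tag{16}$$
We will show that, with suitably placed cuts, the decoder has fewer than $q_k$ correct bits until almost the end of round $k$.

Let $\psi$ be a uniformly random function from finite binary strings to $\{0,1\}^{g\ell}$, drawn for each epoch independently of everything else. The *tag* of round $k$ is $V_k=\psi(W^{q_k})$. For a slot $n$ in round $k$, the *view* $\mathcal G_n$ consists of:

- $\omega_n$, which comprises $S$, $\psi$, the channel's choices in earlier epochs, the $\alpha_j$ with $j<n$, and the set of cuts smaller than $n$;
- the tag $V_k$;
- all outputs up to the end of slot $n$.

Let $\mu_n$ be the conditional law of $z^n$ given $\mathcal G_n$. A mixing slot in a round is *exposed* if the actual $z^n$ has $\mu_n(z^n)>2^{-\ell}$.

Consider the following *rule*. The first cut is $T_0=g\lfloor\sqrt M\rfloor$, and a later grid point $T$ is a cut exactly when $(T-g,T]$ contains an exposed slot. Call an epoch *hostile* if its coins obey this rule.

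What the rule requires at $T$ is determined before the coin at $T$ is tossed. So, given $\mathbf W$, $S$, the functions $\psi$ and the earlier epochs, epoch $b$ is hostile with probability exactly $2^{-M}\ge1/b$. These events are therefore independent, and almost surely infinitely many epochs are hostile.

For a slot $n$ in round $k$, let $O_n$ denote the outputs up to the end of slot $n$, omitting the pairs produced by the mixing slots of round $k$.

**Lemma 3.** *In every sufficiently large epoch, for a slot $n$ in round $k$ there is a set $\mathcal L(\omega_n)$ of size at most $2^{A_k\ell}$ that contains $O_n$ whenever the rule has been obeyed through $T_k$.*

*Proof.* Fix $\omega_n$. Let $U_m$ consist of $z^{T_m}$ and the inputs of the earlier epochs. It determines every output that precedes the mixing pairs of round $m$. It therefore suffices to show, for $m\le k$, that $U_m$ has at most $2^{A_m\ell}$ possible values when the rule is obeyed.

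For $m=0$ this holds because the earlier epochs have length $o(g)$.

Let $m<k$, and let $n'$ be the first exposed slot of round $m$. By the rule, $T_{m+1}-g<n'\le T_{m+1}$. Given $U_m$, the view $\mathcal G_{n'}$ is determined by:

- the index $n'$, which takes at most $\ell$ bits;
- the tag $V_m$, which takes $g\ell$ bits;
- the values $\beta_j$ of the earlier mixing slots of round $m$.

There are at most $rT_{m+1}-T_m+1$ such mixing slots. Indeed, at most $rT_{m+1}$ active slots occur through $T_{m+1}$, and at least $T_m-1$ of them occur through $T_m/r$.

Given the view, exposure leaves fewer than $2^\ell$ possibilities for $z^{n'}$. Fewer than $g$ further symbols complete $z^{T_{m+1}}$. In total, $U_{m+1}$ requires at most $(rT_{m+1}-T_m+2g+3)\ell\le(A_{m+1}-A_m)\ell$ additional bits. ∎

**Lemma 4.** *Almost surely the following holds in all sufficiently large hostile epochs. If slot $n$ is in round $k$ and no earlier slot of that round is exposed, then $D(t)<q_k$ at the end of slot $n$.*

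*Proof.* For a mixing slot $j$ in a round, let $\pi_j$ be the conditional probability, given $(\mathcal G_j,\alpha_j)$, of the value $\beta_j$ that occurs. Two distinct values of $z^j$ give the same $\beta_j$ for at most $j-1$ values of $\alpha_j$. Moreover, $\alpha_j$ is independent of $(\mathcal G_j,z^j)$. If slot $j$ is not exposed, then
$$\mathbb E[\pi_j\mid\mathcal G_j,z^j]\le\mu_j(z^j)+(j-1)2^{-\ell}\le N2^{-\ell}.$$
By Markov's inequality and a union bound, outside an event of probability $1/N$ all unexposed mixing slots in the rounds of the epoch satisfy
$$\pi_j\le N^32^{-\ell}. \tag{17}$$

Fix $n$, and condition on a nonempty set of cuts smaller than $n$. This fixes $k$ and $q_k$. Let $\hat W$ be the first $q_k$ bits output by the decoder at the end of slot $n$, padded with zeros if necessary. The event
$$\mathcal E=\{O_n\in\mathcal L(\omega_n),\ \psi(\hat W)=V_k\}$$
is determined by the view $\mathcal G_n$.

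Consider a second experiment, in which the values $\beta_j$ of the mixing slots $j<n$ of round $k$ are replaced by independent uniform symbols. In this experiment, $\mathcal E$ can occur in two ways.

- *The guess is right.* Given $\omega_n$ and the replacement symbols, the message is still uniform, and $\hat W$ is a function of $O_n$. Hence $\Pr\{O_n\in\mathcal L(\omega_n),\ \hat W=W^{q_k}\}\le2^{A_k\ell-q_k}\le2^{-g\ell}$.
- *The guess is wrong but has the right tag.* The pair $(\hat W,\mathbf W)$ is independent of $\psi$, so this has probability at most $2^{-g\ell}$.

Thus $\mathcal E$ has probability at most $2^{1-g\ell}$ in the second experiment.

The two experiments agree up to the first mixing slot of round $k$. After that, the view grows only by the pairs $(\alpha_j,\beta_j)$. The coins at grid points from $j$ onward are independent of $(\mathcal G_j,\alpha_j,\beta_j)$, so conditioning on them does not change $\pi_j$. By the chain rule, the real law of $\mathcal G_n$ has density $\prod_j(2^\ell\pi_j)$ with respect to its law in the second experiment, where $j$ runs over the replaced slots. When all of them satisfy (17), this density is at most $N^{3N}$.

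Suppose the assertion fails at slot $n$ of a hostile epoch. Then $\hat W=W^{q_k}$, so $\mathcal E$ occurs by Lemma 3, and none of the replaced slots is exposed. Averaging over the cuts and summing over $n$, the probability of a failure in the epoch is at most
$$\frac1N+N^{3N+1}\,2^{1-g\ell}.$$
Since $N\log N=o(g\ell)$, this is summable over the epochs. The Borel–Cantelli lemma completes the proof. ∎

### D. The bound on the sustained rate

Take a realization that has infinitely many hostile epochs and satisfies Lemma 4. Suppose its sustained rate exceeds $fB$, where $0<f<1$. Slot $n$ ends at a time $t\ge n\ell/B$. So in large epochs, $D(t)\ge fn\ell$ at the end of slot $n$.

In a large hostile epoch, apply Lemma 4 at the first exposed slot of round $k$. If $T_{k+1}$ exists, we obtain
$$fT_{k+1}\le A_k+2g,\qquad rT_{k+1}>T_k, \tag{18}$$
the second inequality because exposed slots are mixing. If instead $T_k<N$ is the last cut, its round has no exposed slot, and Lemma 4 at $n=N$ gives $fN\le A_k+g$.

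Along the hostile epochs, $g/T_0\to0$ and $N/T_0\to\infty$. We claim that, for each fixed $k$, the cut $T_k$ exists in all large hostile epochs and the ratios $T_k/T_0$ and $A_k/T_0$ are bounded. This is clear for $k=0$. If it holds for $k$, then eventually $T_k<N$ and $fN>A_k+g$. So $T_{k+1}$ exists, and (18) and (16) bound the next two ratios.

By a diagonal argument, there is a subsequence of epochs along which $T_k/T_0\to\tau_k\ge1$ and $A_k/T_0\to\eta_k$ for every $k$. The limits satisfy
$$\tau_0=\eta_0=1,\qquad\eta_{k+1}=\eta_k+r\tau_{k+1}-\tau_k,\qquad f\tau_{k+1}\le\eta_k .$$

Put $\Sigma_k=\tau_0+\cdots+\tau_k$ and $\gamma_k=\Sigma_k/\Sigma_{k-1}$. For $k\ge1$ the recursion gives $\eta_k=1-r+r\Sigma_k-\Sigma_{k-1}$. Dividing $f\tau_{k+1}\le\eta_k$ by $\Sigma_k$, we get
$$f\gamma_{k+1}+\frac1{\gamma_k}\le f+r+\frac{1-r}{\Sigma_k}.$$
Sum this over $k=1,\ldots,m$. Since $f\gamma+1/\gamma\ge2\sqrt f$ for every $\gamma>0$, the left side is at least $2(m-1)\sqrt f$. Since $\Sigma_k\to\infty$, the right side is $m(f+r)+o(m)$. Therefore $2\sqrt f\le f+r$, that is, $(1-\sqrt f)^2\ge1-r$. As $f<1$,
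$$fB\le B\left(1-\sqrt{1-r}\right)^2=F(I_0,L_0).$$
Because $F(I_0,L_0)<B$, a sustained rate above $F(I_0,L_0)$ would allow a choice of $f<1$ that violates this inequality. This proves part 1 of Theorem 2.

### E. Completion of Theorems 2 and 3

*Theorem 2, part 2.* Run the system of Theorem 1 for $P^0$ on the channel. By Lemma 2, (3) and part 1, we have $F(I,L)\le F(I_0,L_0)$ with probability at least $1-P_e$. The law of $(\mathbf X,\mathbf Y)$ does not depend on $P_e$, so this holds almost surely. For $I>0$, the function $F$ is strictly increasing in $I$ and strictly decreasing in $L$. Both inequalities of Lemma 2 are therefore equalities.

*Theorem 2, part 3.* Given the channel randomness, $Y^t$ takes at most $2^{I_0t}$ values, so the capacity is at most $I_0$. For the other direction, draw a block code of rate $I_0-2\delta$ from $Q$. Decode to a codeword with $\log(P^0_t/Q)\ge(I_0-\delta)t$. By (15), the true codeword passes this test with probability tending to one. By Markov's inequality, the probability that some other codeword passes is at most $2^{-\delta t}$. ∎

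*Theorem 3.* For any assignment, put $h=\limsup_t-\frac1t\log P_t(x^t|y^t)$. If $\mathbf x$ is $Q$-typical, then $I=H-h$. Also
$$i(u,t)\le-\log Q(x^u)=i(u,u)-\log P_u(x^u|y^u),$$
so $L\le h$. For $Q$-typical $\mathbf x$ and $h\le H$, Theorem 1 therefore gives
$$R_d(\mathbf x,\mathbf y)\ge\left(\sqrt H-\sqrt h\right)^2. \tag{19}$$
Take $P_t(x^t|y^t)$ proportional to $2^{-K(x^t|y^t)}$. By Kraft's inequality the normalizing sum is at most one, so $h\le\kappa$. This proves (6).

For the converse, use the channel with $I_0=H-\kappa_0$ and $L_0=\kappa_0$. Since $Q$ is rational, $P^0_t$ is a rational distribution computable from $y^t$ and $O(\log t)$ bits. These bits specify the indices, starting times and slot lengths of the two epochs involved, and the largest fraction not exceeding $r$ with denominator at most $N$. That fraction determines the active slots.

Shannon–Fano coding now gives $K(x^t|y^t)\le-\log P^0_t(x^t|y^t)+O(\log t)$. By (15), $\kappa\le\kappa_0$ almost surely. If the inequality were strict with positive probability, (6) with a small enough $P_e$ would contradict part 1 of Theorem 2. Hence, almost surely, $\kappa=\kappa_0$ and $\mathbf X$ is $Q$-typical. For any attainable $d$, (3) and part 1 of Theorem 2 supply the required pair. ∎

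## VIII. Examples

In this section $\mathcal Y$ is finite.

### A. The empirical mutual information

Let $P_t$ be the Krichevsky–Trofimov assignment [19], with a separate estimator for each output letter. Its marginal on $x^u$ depends only on $y^u$, so $L=0$ for every pair. Its code length is at most $t\hat H(x^t|y^t)+O(\log t)$, while $-\log Q(x^t)\ge t\hat H(x^t)$. Theorem 1 gives
$$d(x^t,y^t)\ge t\hat I(x^t;y^t)-o(t).$$
The discrete rate of [1], [3] is thus the case of zero lateness.

### B. Delays and stationary ergodic channels

For $y_k=x_{k-1}$ we have $\kappa=0$, so the system of Theorem 3 sustains the full rate $H$ on every $Q$-typical input. The same is true for $y_k=x_{k-\lfloor\log k\rfloor}$, although the iterated finite block capacity of this channel is zero [6, Example 2].

The same system attains the Shannon mutual information rate on every causal channel that turns an i.i.d. $Q$ input into a stationary ergodic pair. To see this, extend the pair to negative times and let
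$$h=H(X_1|X_{-\infty}^0,\mathbf Y)=\lim_kH(X^k|Y^k)/k .$$
Conditional coding of $k$-blocks at the best of the $k$ offsets gives $\kappa\le h$ almost surely, by the ergodic theorem. Hence $i(u,u)\ge(H-h)u-o(u)$.

As in the sandwich argument of [20], the ratio $P_t(X^u|Y^t)/\Pr(X^u|X^0_{-\infty},\mathbf Y)$ has mean at most one. Almost surely it is therefore at most $t^3$ for all large $t$ and all $u\le t$. The chain rule and the ergodic theorem then give $i(u,t)\le(H-h)u+o(t)$. Thus $L=0$, and the rate is at least $H-h$.

### C. General probabilistic channels

Consider any causal channel whose normalized information density, under an i.i.d. $Q$ input, has lower limit at least $I_0\in(0,H)$ almost surely. Take $P_t$ to be the average of the true posterior and $Q$. By (19) and (3), one streaming code sustains $(\sqrt H-\sqrt{H-I_0})^2$ with probability at least $1-P_e$. By Theorem 2, no larger function of $I_0$ and $H$ has this property. For example, there is a binary-input channel of Shannon capacity $0.9$ on which no streaming code sustains $0.47$.

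## IX. Further study

The results above determine the best guarantee in terms of the information rate and the lateness, for a finite input alphabet and an i.i.d. prior. Several questions remain open:

- The corresponding theorem for real-valued inputs, where (4) can fail.
- The best guarantee under a finer description of $i(u,t)$, such as a bound on the ratio of a symbol's arrival time to its transmission time.
- The least amount of feedback with which one system attains (1) for all $I$ and $L$.
- Whether the converse holds with output alphabets smaller than $|\mathcal X|^2$.
- A formula for the sustainable capacity of each known general channel, in the spirit of [10].
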